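\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\muh}{\widehat\mu}
\newcommand{\tauh}{\widehat\tau}
\newcommand{\gdag}{\gamma^\dagger}
\newcommand{\nn}{\mathbf n}

\title{Exact Critical Values for the Profiled Anderson--Rubin Test:
Unbiased Inference in the Gaussian Model with Bounded Direct Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When instruments may affect the outcome directly within a stated range, the profiled Anderson--Rubin (pAR) test is valid for any instrument strength but strictly conservative. This paper determines when the conservativeness can be removed completely. The setting is the homoskedastic Gaussian model with unknown error covariance, a level below one half, and residual degrees of freedom above a threshold that depends only on the level and the number of instruments. If the range bounds the sample root mean square of the direct effects, there is a critical value, continuously differentiable in the estimated residual scale, that gives exactly the nominal rejection probability on the whole boundary of the null. The resulting test is nonrandomized and strictly unbiased, and its confidence set lies inside the pAR set. For a fixed number of instruments, its power converges uniformly to the known-variance bound on power averaged over directions. Conversely, among compact ranges with nonempty interior, only these balls and their translates admit an exact test that is at least as powerful as pAR. The existence result extends the one-dimensional test of Hodges and Lehmann to every dimension. It is proved by solving a free boundary problem for the wave equation.
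\end{abstract}

\newpage
\section{Introduction}

Instrumental variable methods assume that the instruments reach the outcome only through the treatment. Researchers can seldom rule out every other route, but they can often say how large a direct effect might be. \citet{conley} use such a judgment by reporting every treatment effect that is consistent with some direct effect in a stated range. \citet{lee} makes this approach robust to weak instruments. The profiled Anderson--Rubin (pAR) test proposed there minimizes the Anderson--Rubin statistic over the range and keeps the usual $F$ cutoff.

Profiling gives up a defining property of the Anderson--Rubin test. Under exact exclusion, that test attains its nominal level in finite samples for all values of the nuisance parameters. The pAR test falls short of its level at every point of the null, and the shortfall can be large. With four instruments, a 5 percent test rejects a regular endpoint of the identified set with limiting probability 0.001. The main question of this paper is whether an exact test can be recovered without giving up any power.

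The obstacle is the unknown error variance. A bound stated in units of the outcome becomes negligible as the variance grows, so no constant cutoff below the $F$ cutoff is valid. Large variances cannot be set aside, because the residual variance grows with the candidate effect and weak instruments make remote candidates relevant. The cutoff must therefore depend on the estimated variance. It must then satisfy one equation for every value of the true variance.

This paper shows that these equations have a solution. The model is the conditional Gaussian reduced form, the level is below one half, and the range bounds the sample root mean square (RMS) of the direct effects. Once the residual degrees of freedom exceed a threshold that depends only on the level and the number of instruments, there is an exact critical value function (Proposition \ref{prop:exact}). It is continuously differentiable and lies strictly below the $F$ cutoff. The statistic is unchanged and no randomization is used. The inverted set covers each finite endpoint of the identified set with exactly the nominal probability, and it covers each incompatible value with smaller probability. These statements hold for every first stage and every error covariance matrix.

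The exact test is also efficient in large samples with a fixed number of instruments (Proposition \ref{prop:power}). Uniformly over the parameter space, its power approaches the largest direction-averaged power available when the covariance is known. When the bound is large relative to the sampling error, it attains the one-sided Neyman--Pearson bound.

The shape of the range is essential. Among compact ranges with nonempty interior, an exact test at least as powerful as pAR exists only for balls in the metric of the instrument design (Proposition \ref{prop:iff}). Thus, the normalization that \citet{lee} uses to obtain a closed form is also the only one under which conservativeness can be removed at no cost. A related result shows that, with several instruments, exact tests cannot reproduce the strong-instrument power of the K and CLR tests as the range shrinks to a point (Proposition \ref{prop:limits}).

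Section \ref{sec:model} introduces the model. Section \ref{sec:exact} presents the exact test and its power. Section \ref{sec:supports} characterizes the ranges that permit an exact improvement. Section \ref{sec:conclusion} concludes, and the appendix contains all proofs.

\subsection{Related literature}

\paragraph{Inference with weak instruments.}
The tests of \citet{ar}, \citet{kleibergen}, and \citet{moreira} are designed so that the null rejection probability does not vary with instrument strength. They impose exact exclusion. For inequality hypotheses, the corresponding requirement is similarity on the boundary, and the known results are largely negative when the boundary has corners (\citealp{lehmann,hirano,andrews}). \citet{cox} obtain exact size for polyhedral nulls with known variance. Exact size concerns the largest null rejection probability. This paper requires the nominal probability at every boundary point.

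\paragraph{Violation of the exclusion restriction.}
\citet{conley} and \citet{masten} study identified sets under bounded violations. \citet{armstrong} derive nearly optimal intervals under local misspecification and strong identification. \citet{wang} obtain a noncentral $F$ cutoff by measuring the direct effect in units of the error standard deviation. That scaling removes the nuisance parameter, but it changes the hypothesis. Here the bound is in units of the outcome, as in \citet{lee}. Minimax separation rates for nulls of this form with known variance are given by \citet{blanchard} and \citet{kania}.

\paragraph{Closely related literature.}
With one instrument, the problem reduces to testing whether a normal mean with unknown variance lies in an interval. \citet{hodges} construct an unbiased test of that hypothesis. They condition on the sum of squares about an endpoint and extend the rejection region outward by a recursion. This paper borrows both ideas. Their recursion relies on the boundary having two points. With several instruments the boundary is a sphere, and the recursion becomes a nonlinear integral equation of the first kind. To the author's knowledge, it has not been solved before. Solvability is not automatic: in the Behrens--Fisher problem, \citet{welch} gives a formal series for an exact cutoff, yet \citet{linnik} shows that no sufficiently regular exact cutoff exists.

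The link between similar tests and differential operators is due to \citet{wijsman}, whose method yields randomized tests. The new step here is to obtain a single cutoff by solving a free boundary problem for the operator. On the converse side, \citet{mccormack} shows that unbiased tests in multinomial models require a polynomial boundary, because the power functions are polynomials. \citet{agranovsky} obtain algebraic structure from vanishing spherical means. In this paper the polynomial arises in the limit of large error variance.

\section{Population membership and exact tests}
\label{sec:model}

There is one endogenous regressor and there are $r\ge1$ instruments. The structural equation is $Y=X\beta+Z\gamma+\epsilon$, and the vector $\gamma$ of direct effects is restricted to an admissible set $\Gamma$. All probabilities are conditional on $Z$. Exogenous controls can be removed as in \citet[Section 2.4]{lee}, which only lowers the residual degrees of freedom.

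\subsection{Conditional Gaussian reduced-form model}

\begin{assump}[Gaussian reduced form]
\label{ass:model}
The matrix $Z\in\R^{n\times r}$ has rank $r<n$, and
\[
  Y=Z\delta+U,\qquad X=Z\pi+V .
\]
The rows of $(U,V)$ are independent $N(0,\Sigma)$ vectors. The parameters $\delta,\pi\in\R^r$ and $\Sigma\succ0$ are unknown and unrestricted. The level satisfies $0<\alpha<1/2$.
\end{assump}

Assumption \ref{ass:model} is maintained throughout. The direct effect compatible with a candidate $b$ is $\gdag(b)=\delta-\pi b$. The membership null is $\gdag(b)\in\Gamma$, and the alternative is its complement. The identified set is $B_I=\{b:\gdag(b)\in\Gamma\}$. The set $\Gamma$ is compact, has nonempty interior, and may depend on $Z$.

Write $m=n-r$, $W_n=Z'Z/n$, $M_Z=I-Z(Z'Z)^{-1}Z'$, and $\sigma_b^2=\operatorname{Var}(U_i-bV_i)$. For a fixed $b$, define
\[
\begin{aligned}
  \mu&=W_n^{1/2}\gdag(b), &\qquad \muh&=W_n^{1/2}(Z'Z)^{-1}Z'(Y-Xb),\\
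  \tau^2&=\sigma_b^2/n, & \tauh^2&=(Y-Xb)'M_Z(Y-Xb)/(nm).
\end{aligned}
\]
Then $\muh\sim N(\mu,\tau^2I_r)$ and $m\tauh^2/\tau^2\sim\chi^2_m$ are independent. The pAR statistic is
\[
  pAR(b;\Gamma)=\min_{\gamma\in\Gamma}\,|\muh-W_n^{1/2}\gamma|^2/\tauh^2,
\]
where $|\cdot|$ is the Euclidean norm. The pAR test rejects when this statistic exceeds $c_m^2=rF^{-1}_{r,m}(1-\alpha)$. Below, $N$ is a standard normal vector in $\R^r$, and $z_{1-\alpha}$ and $q_{r,1-\alpha}$ are the $(1-\alpha)$ quantiles of $N_1$ and $|N|^2$.

\subsection{Exactness and power functions}

A test is any measurable function of the data with values in $[0,1]$. In particular, competing tests may be randomized and may use the first stage.

\begin{definition}[Exact test]
A level-$\alpha$ test of the membership null is \emph{exact} if its rejection probability equals $\alpha$ at every $(\delta,\pi,\Sigma)$ with $\gdag(b)\in\partial\Gamma$. It is \emph{strictly unbiased} if its rejection probability exceeds $\alpha$ at every alternative.
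\end{definition}

To compare tests, let $\rho_b=\operatorname{Cov}(V_i,U_i-bV_i)/\sigma_b^2$ and $\nu=\pi-\rho_b\gdag(b)$. The triple $(\mu,\nu,\Sigma)$ is a reparametrization of the model.

\begin{lemma}[Form of the power function]
\label{lem:power}
Fix $b$, $\nu$, and $\Sigma$. For every test there is a function $\psi:\R^r\to[0,1]$ such that the rejection probability is $\Pi(h)=E\psi(h+N)$, where $h=\mu/\tau$.
\end{lemma}

\section{Exact inference under sample normalization}
\label{sec:exact}

This section considers the RMS restriction
\[
  \Gamma_n(g)=\{\gamma:\gamma'W_n\gamma\le g^2\},\qquad g>0 .
\]
The null is then $|\mu|\le g$, and the pAR statistic is $(|\muh|-g)_+^2/\tauh^2$.

\subsection{The exact critical value function}

The known-variance cutoff provides a benchmark. Let $e_1$ be the first unit vector, and define
\[
  F_s(\zeta)=\frac{|e_1+s\zeta|-1}{s}\quad(0<s<\infty),\qquad F_0(\zeta)=\zeta_1,\qquad F_\infty(\zeta)=|\zeta| .
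\]
Let $k(s)$ be the $(1-\alpha)$ quantile of $F_s(N)$. If $\tau$ were known, rejecting when $|\muh|-g>\tau k(\tau/g)$ would be exact.

\begin{lemma}[Known-variance cutoff]
\label{lem:k}
The function $k$ is smooth and nondecreasing on $[0,\infty)$, with $k(0)=z_{1-\alpha}$ and $k(\infty)=\sqrt{q_{r,1-\alpha}}$. There is a smooth even function $\bar k$ on $\R$ such that $k(s)=\bar k(1/s)-1/s$. Moreover, $k(\infty)-k(s)\ge c/(1+s)$ for some $c>0$.
\end{lemma}

The next proposition is the main result.

\begin{prop}[Exact critical values]
\label{prop:exact}
For every $r\ge1$ and $\alpha\in(0,1/2)$, there is a finite $m_0(r,\alpha)$ with the following property. For each $m\ge m_0$, there is a continuously differentiable function $\kappa_m:(0,\infty)\to(0,c_m)$, depending only on $(r,m,\alpha)$, such that for every $Z$, $g>0$, and $b$, the test
\[
  \phi^*=\mathbf 1\big\{pAR\{b;\Gamma_n(g)\}>\kappa_m(\tauh/g)^2\big\}
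\]
satisfies the following statements.
\begin{enumerate}[label=(\roman*)]
\item The rejection probability equals $\alpha$ whenever $|\mu|=g$, for all $\pi$ and $\Sigma$.
\item The rejection probability depends on the parameters only through $(|\mu|,\tau)$ and is strictly increasing in $|\mu|$. Hence, $\phi^*$ is exact and strictly unbiased.
\item The test rejects whenever the pAR test rejects.
\end{enumerate}
Furthermore, $\kappa_m(s)\to c_m$ as $s\to\infty$, and $\sup_s|\kappa_m(s)-k(s)|\to0$ as $m\to\infty$.
\end{prop}

Part (i) is an identity at each sample size with $n-r\ge m_0$. The threshold does not depend on the design, the radius, the candidate, or the strength of the instruments. The proof does not give its numerical value. Because the level is attained, no set of positive probability can be added to the rejection region. The result concerns only $(\muh,\tauh)$, so it applies equally to a bound on the length of any block of orthonormalized coefficients in a Gaussian linear model.

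\begin{corr}[Coverage of the inverted set]
\label{cor:set}
Let $m\ge m_0$, and let $\mathcal C^*$ be the set of candidates not rejected by $\phi^*$. Then $\mathcal C^*$ is contained in the pAR confidence set. For every $(\delta,\pi,\Sigma)$, the probability that $b\in\mathcal C^*$ is at least $1-\alpha$ for $b\in B_I$, equals $1-\alpha$ at each finite endpoint of $B_I$, and is less than $1-\alpha$ for $b\notin B_I$.
\end{corr}

As with the pAR set, this coverage is pointwise in $b$.

\subsection{Power}

Let $\Pi^*(\mu,\tau)=\Pr\{|\muh|-g>\tau k(\tau/g)\}$ be the power of the infeasible known-variance test.

\begin{prop}[Uniform efficiency]
\label{prop:power}
Fix $r$ and $\alpha$.
\begin{enumerate}[label=(\roman*)]
\item Fix $(\nu,\Sigma)$ and a value of $|\mu|$ above $g$. The power of any level-$\alpha$ test, averaged uniformly over the direction of $\mu$, is at most $\Pi^*(\mu,\tau)$. Its power at each such $\mu$ is at most $\Phi\{(|\mu|-g)/\tau-z_{1-\alpha}\}$.
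\item As $m\to\infty$, $E\phi^*-\Pi^*(\mu,\tau)\to0$ uniformly in $(Z,g,b,\delta,\pi,\Sigma)$.
\item If $m\to\infty$, $\tau/g\to0$, and $(|\mu|-g)/\tau\to d$, then $E\phi^*\to\Phi(d-z_{1-\alpha})$.
\end{enumerate}
\end{prop}

The uniformity in part (ii) matters under weak identification. If $\pi$ is of order $n^{-1/2}$, the endpoints of $B_I$ can be of order $n^{1/2}$, and $\tau/g$ does not vanish there. Part (iii) covers regular endpoints, where the pAR test has limiting power $\Phi(d-\sqrt{q_{r,1-\alpha}})$ \citep{lee}. For $r=4$, $\alpha=0.05$, and $d=3$, the limit rises from 0.468 to 0.912.

\subsection{Outline of the construction}
\label{sec:outline}

Dividing $(\muh,\tauh)$ by $g$ reduces the problem to $g=1$. The construction starts from the known-variance cutoff, adjusted to be exact at both extremes of the variance. Let $d_0$ be the $(1-\alpha)$ quantile of Student's $t_m$ minus $k(0)$, and let $d_\infty=c_m-k(\infty)$. Both tend to zero as $m\to\infty$. Define
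\[
  k_m(s)=k(s)+\frac{d_0+d_\infty s^2}{1+s^2},\qquad
  \psi_0=\mathbf 1\{|\muh|>1+\tauh k_m(\tauh)\}.
\]
For $|\mu|=1$, let $P_m(s)$ be the conditional mean of $\psi_0$ given $m\tauh^2+|\muh-\mu|^2=ms^2$. It depends neither on $\tau$ nor on the direction of $\mu$.

\begin{lemma}[Error of the initial cutoff]
\label{lem:initial}
There are numbers $\varepsilon_m\ge1/m$ with $\varepsilon_m\to0$ such that, for all large $m$, all $s>0$, and $0\le j\le r+6$,
\[
  \big|(s\partial_s)^j\{P_m(s)-\alpha\}\big|\le\varepsilon_m\,s\,(1+s)^{-3}.
\]
\end{lemma}

The remaining error must be removed exactly. Write
\[
  x=\muh,\quad \varrho=|x|,\quad v=m\tauh^2,\quad T=v+\varrho^2+1,\quad t=T-2\varrho,\quad t_+=T+2\varrho .
\]
Here $t=v+(\varrho-1)^2$ and $t_+=v+(\varrho+1)^2$ are the sums of squares about the nearest and farthest boundary points. For $|\mu|=1$ and $\lambda=1/(2\tau^2)$, the density of $(x,T)$ is proportional to $\lambda^{n/2}w\,e_\lambda$ on $\{v>0\}$, where
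\[
  w=v^{m/2-1},\qquad e_\lambda=\exp\{-\lambda(T-2\mu'x)\}.
\]
Every $e_\lambda$ solves the wave equation $\Box e_\lambda=0$, where $\Box=4\partial_T^2-\Delta_x$.

Write the boundary of the rejection region of $\psi_0$ as $\varrho=R_0(t)$. For any curve $R$, let $1_R=\mathbf 1\{\varrho\le R(t)\}$. Since $T-2\mu'x\sim\tau^2\chi^2_n$, the test $1-1_R$ rejects with probability $\alpha$ on the whole boundary if and only if
\begin{equation}
\label{eq:goal}
  \iint e_\lambda\,w\,(1_R-1_{R_0})\,dx\,dT=\int_0^\infty e^{-\lambda t}S(t)\,dt
  \qquad\text{for all }\lambda>0 .
\end{equation}
Here $S(t)=C_m\,t^{n/2-1}\{P_m(\sqrt{t/m})-\alpha\}$, and $C_m$ is the ratio of the two normalizing constants, which is of order $m^{-r/2}$.

Equation \eqref{eq:goal} asks that a source $w$ on the thin region between the two curves emit the same wave as a point source $S$ at the origin. A change in the cutoff sends a wave inward. The wave passes through the origin, returns, and forces another change at a larger value of $t$. The proof shows that, apart from small errors, these reflections do not create energy. Because $w$ grows like $t^{m/2-1}$, the effect of earlier changes on the cutoff dies out, and the curve can be continued for all $t$.

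\section{Admissible sets that permit exact inference}
\label{sec:supports}

This section returns to a general compact set $\Gamma$ with nonempty interior. Fix $n$ and $Z$, and let $\mathcal M=W_n^{1/2}\Gamma$. The shape matrix of an ellipsoid $\{\mu:(\mu-\mu_0)'A(\mu-\mu_0)\le1\}$ is $A$. The first result describes exact tests when the admissible set is small relative to the noise.

\begin{prop}[Limits of exact tests]
\label{prop:limits}
For each $j$, take an exact test of a candidate $b_j$ with admissible set $g_j\Gamma$, where $g_j>0$. Let $\Pi_j$ be its power function in Lemma \ref{lem:power} at $(\nu_j,\Sigma_j)$. Suppose that $g_j/\tau_j\to0$ and that $\Pi_j\to\Pi$ pointwise.
\begin{enumerate}[label=(\roman*)]
\item Unless $\Pi\equiv\alpha$, the boundary of $\Gamma$ lies in the zero set of a nonzero polynomial.
\item $\Pi(0)=\alpha$ and $\nabla\Pi(0)=0$. If the Hessian $\nabla^2\Pi(0)$ is nonzero, then $\mathcal M$ is an ellipsoid and the Hessian is a multiple of its shape matrix.
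\item If $\mathcal M$ is a ball, then $\nabla^2\Pi(0)=aI_r$ with
$a\le r^{-1}E\big[(|N|^2-r)\mathbf 1\{|N|^2>q_{r,1-\alpha}\}\big]$.
The bound is the value for the known-variance Anderson--Rubin test.
\end{enumerate}
\end{prop}

The condition $g_j/\tau_j\to0$ arises in two ways. It holds for a fixed admissible set and a fixed $\Sigma$ when $|b_j|\to\infty$. Part (i) then shows that exact tests can keep nontrivial power against remote candidates only if the boundary is algebraic. It also holds when the admissible set shrinks toward exact exclusion. Under strong instruments, the power of the K and CLR tests depends on $h$ only through its component along the first stage, so the Hessian has rank one. For $r\ge2$, part (ii) excludes such a limit. A procedure that approaches those tests as the range shrinks cannot be exact.

\begin{prop}[Characterization of the admissible sets]
\label{prop:iff}
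Let $n-r\ge m_0(r,\alpha)$, fix $b$, and let $\Gamma$ be compact with nonempty interior. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some exact test is at least as powerful as the pAR test at every alternative.
\item $\Gamma=\{\gamma:(\gamma-\gamma_0)'W_n(\gamma-\gamma_0)\le g^2\}$ for some $\gamma_0\in\R^r$ and $g>0$.
\end{enumerate}
The implication from (i) to (ii) holds for every $n>r$.
\end{prop}

For a box with $r\ge2$, or for an ellipsoid in any other metric, every exact test is less powerful than pAR at some alternative. The pAR test may still be improved for such sets, but every uniform improvement remains conservative somewhere on the boundary.

\section{Conclusion}
\label{sec:conclusion}

In the Gaussian model with enough residual degrees of freedom, the exactness of the Anderson--Rubin test survives a sample RMS bound on direct effects. It suffices to let the critical value of the pAR statistic depend on the estimated residual scale. The resulting test is nonrandomized, strictly unbiased, and more powerful than pAR. For a fixed number of instruments, estimating the variance costs no power in the limit. No other shape of compact admissible set with interior allows an exact uniform improvement.

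Several questions remain open. The proof does not evaluate $m_0(r,\alpha)$ or show that a threshold is needed. It does not cover heteroskedastic errors or give efficiency with a growing number of instruments. The construction proceeds forward in a single variable, which suggests a way to tabulate $\kappa_m$, but no numerical implementation is studied here.

\newpage
\section{Appendix}

The constants $c,C>0$ depend only on $r$, $\alpha$, and the order of the derivative being bounded. The relation $\asymp$ means equality up to such constants. In the proofs of Lemmas \ref{lem:initial}--\ref{lem:energy} and Proposition \ref{prop:exact}, $g=1$ and $m$ is large in terms of $(r,\alpha)$.

\subsection{Proofs of the preliminary lemmas}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:power}}]
The data are equivalent to $\muh$, $M_Z(Y-Xb)$, and
\[
  X-\rho_b(Y-Xb)=Z\nu+V-\rho_b(U-bV).
\]
These three statistics are independent, and the laws of the last two do not involve $\mu$. Integrate the test over the last two and use $\muh/\tau\sim N(h,I_r)$.
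\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:k}}]
By convexity of the norm, $F_s(\zeta)$ is nondecreasing in $s$. Hence, so is $k$, and $k\ge z_{1-\alpha}>0$. On $\{F_s\ge0\}$ we have $|e_1+s\zeta|\ge1$ and
\[
  F_s(\zeta)=\frac{2\zeta_1+s|\zeta|^2}{1+|e_1+s\zeta|},\qquad
  \nn:=\nabla F_s=\frac{e_1+s\zeta}{|e_1+s\zeta|}.
\]
On this set, and for bounded $s\ge0$, all derivatives of $F_s$ and $\nn$ in $(s,\zeta)$ are bounded by polynomials in $|\zeta|$. We use the transport formula
\begin{equation}
\label{eq:transport}
  \frac{d}{ds}\int_{\{\Xi>0\}}\varphi\,d\zeta
  =\int_{\{\Xi>0\}}\Big\{\partial_s\varphi-\operatorname{div}\Big(\varphi\,\frac{\partial_s\Xi}{\Lambda}\,\nn\Big)\Big\}d\zeta ,
\end{equation}
where $\Lambda$ is any smooth positive function that equals $\nn'\nabla\Xi$ on $\{\Xi=0\}$. Take $\Xi=F_s-a$ with $a>0$, $\Lambda=1$, and the normal density for $\varphi$. Repeated use of \eqref{eq:transport} in $s$ and in $a$ shows that $\Pr\{F_s(N)>a\}$ is smooth. Its derivative in $a$ is minus the surface integral of a positive density. The implicit function theorem shows that $k$ is smooth on $[0,\infty)$.

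Let $\bar k(\omega)$ be the $(1-\alpha)$ quantile of $|\omega e_1+N|$. It is smooth and even, and $k(s)=\bar k(1/s)-1/s=k(\infty)-1/s+O(s^{-2})$. This expansion and monotonicity give the last claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:initial}}]
Take $\mu=e_1$. Given the conditioning event, $\muh=e_1+s\zeta$ and $\tauh=s\vartheta$, where $\vartheta=(1-|\zeta|^2/m)^{1/2}$ and $\zeta$ has density $\varphi_m\propto\vartheta^{m-2}$ on $\{|\zeta|^2<m\}$. This density converges to the normal density, locally with all derivatives. We have
\[
  P_m(s)=\int_{\{\Xi>0\}}\varphi_m\,d\zeta,\qquad \Xi=F_s(\zeta)-\vartheta k_m(s\vartheta).
\]
Because $\zeta_1/\vartheta\sim t_m$ and $|\zeta|^2/\vartheta^2\sim rF_{r,m}$, the choice of $d_0$ and $d_\infty$ gives $P_m(0)=P_m(\infty)=\alpha$.

First let $0\le s\le1$. By Lemma \ref{lem:k}, the derivative $k_m^\circ(y)=\{yk_m(y)\}'$ lies in $[c,C]$ for all $y\ge0$. Also,
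\[
  \nn'\nabla\Xi=1+\frac{\nn'\zeta}{m\vartheta}\,k_m^\circ(s\vartheta),\qquad \nn'\zeta\ge F_s\ge\Xi .
\]
Thus, \eqref{eq:transport} applies with $\Lambda=1+(\nn'\zeta-\Xi)k_m^\circ(s\vartheta)/(m\vartheta)\ge1$. There is no contribution from $|\zeta|^2=m$, where $\varphi_m$ vanishes to high order. After at most $r+7$ applications, the integrand is bounded by $C(1+|\zeta|)^C\vartheta^{-C}\varphi_m$, whose integral is bounded uniformly in large $m$. Hence, $P_m$ is bounded in $C^{r+7}[0,1]$. It converges pointwise to $\alpha$ by the definition of $k$, so it converges in $C^{r+6}[0,1]$. Together with $P_m(0)=\alpha$, this gives the bound $o(1)s$.

Next let $\omega=1/s$. The acceptance event is
\[
  |\omega e_1+\zeta|\le\vartheta\,\bar k_m(\omega/\vartheta),\qquad
  \bar k_m(\omega)=\bar k(\omega)+\frac{d_0\omega^2+d_\infty}{1+\omega^2}.
\]
Its probability is defined for $\omega\in[-1,1]$ and is even in $\omega$. The event implies $|\zeta|\le C$, and on that ball the right side converges to $\bar k(\omega)$ with all derivatives. Use polar coordinates for $\omega e_1+\zeta$. By the implicit function theorem, the boundary radius converges to $\bar k(\omega)$ with all derivatives. Therefore, $P_m(1/\omega)\to\alpha$ in $C^{r+6}[-1,1]$. The difference is even and vanishes at zero, which gives the bound $o(1)\omega^2$.
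\end{proof}

\subsection{Estimates for the wave equation}

Let $\partial_-$ and $\partial_+$ be the partial derivatives in the coordinates $(t,t_+)$. Then $\varrho=(t_+-t)/4$ and $\partial_T=\partial_-+\partial_+$. On radial functions,
\begin{equation}
\label{eq:null}
  \Box=16\,\partial_+\partial_--\frac{2(r-1)}{\varrho}(\partial_+-\partial_-).
\end{equation}
Along a curve $\varrho=R(t)$, we have $d/dt=\partial_-+p\,\partial_+$ with $p=1+4R'$. Define the following functions of $t>0$:
\[
  s=\sqrt{t/m},\quad L=\frac{s^2}{1+s},\quad p_0=1+4R_0',\quad
  \eta=\frac{\sqrt{\varepsilon_m}}{1+s},\quad B=Lp_0\,t^{m/2-1}.
\]
The curve $R_0$ is parametrized by $\varrho=1+\tauh k_m(\tauh)$ and $t=\tauh^2\{m+k_m(\tauh)^2\}$. Lemma \ref{lem:k} therefore gives $R_0-1\asymp s$, $R_0'\asymp1/(ms)$, and $|(t\partial_t)^j(R_0-1)|\le Cs$. It follows that
\begin{equation}
\label{eq:scales}
  p_0\ge1,\qquad Lp_0\le Cs,\qquad LR_0'/R_0\le C\eta,\qquad L/t\le\eta .
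\end{equation}
The logarithms of $s,L,p_0,\eta,R_0$ have bounded $(t\partial_t)$-derivatives of each order. Over distances of order $L$, these five functions are thus constant up to a relative error $O(\eta)$, also after applying $L\partial_t$, and $B$ changes by a bounded factor.

At a point $t_0$, freeze these functions and use the rescaled coordinates
\[
  \xi=(t-t_0)/L,\qquad \xi_+=\{t_+-t_0-4R_0(t_0)\}/(Lp_0).
\]
The \emph{window} at $t_0$ is $I_{t_0}=[t_0-\theta L,t_0]$, where $\theta>0$ is a small constant depending only on $(r,\alpha)$. Write $f=O_i(M)$ if the Sobolev $H^i$ norm of $f$ on the window, in the variable $\xi$, is at most $CM$. The $H^2$ norm is denoted by $\|f\|_{t_0}$. Recall that $H^1$ and $H^2$ are algebras and that $H^1\subset L^\infty$.

Set $S(t)=0$ for $t\le0$. Lemma \ref{lem:initial} gives
\begin{equation}
\label{eq:source}
  |S^{(j)}(t)|\le CMs^{r-2j}\quad(j\le r+6),\qquad M=\varepsilon_m\,s(1+s)^{-3}\,t^{m/2-1}.
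\end{equation}
Let $\widetilde S$ be any smooth function that satisfies \eqref{eq:source} and vanishes for all sufficiently small $t$. Define
\[
\begin{aligned}
  D_1&=\frac12\int_0^\infty\widetilde S(t-2y)\,dy,\\
  D_j&=C_j'\,\varrho^{2-j}\int_0^\infty\widetilde S^{(j-2)}(t-2y)\{y(y+2\varrho)\}^{(j-3)/2}dy\qquad(j\ge2).
\end{aligned}
\]
The Green function of $4\lambda^2-\Delta$ on $\R^j$ is a constant multiple of $(\lambda/\varrho)^{j/2-1}K_{j/2-1}(2\lambda\varrho)$, where $K$ is the modified Bessel function. By the usual integral representation of $K$, the constant $C_j'$ can be chosen so that the Laplace transform of $D_j$ in $T$ is this Green function times the transform of $\widetilde S$. Hence, $D=D_r$ satisfies $\Box D=\delta_0(x)\widetilde S(T)$, where $\delta_0$ is the point mass at the origin. By the Bessel recurrence, $\partial_\varrho D_j$ at fixed $T$ is a constant multiple of $\varrho D_{j+2}$.

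Let $G$ be the radial solution of $\Box G=w$ near $R_0$ that vanishes with its gradient on $R_0$, and put $\Theta=G-D$.

\begin{lemma}[Reflection at the cutoff]
\label{lem:reflect}
The function $G$ is defined and smooth on a tube $|\varrho-R_0(t)|\le cLp_0$. Let $\bar q$ be smooth with $\bar q=O_2(\eta B)$ on a window. On that window, the equation $\partial_-\Theta=-\bar q(t)$ has a unique solution $\varrho=R(t)$ in the tube. The solution is smooth, and along it
\[
  R-R_0=O_2(\eta Lp_0),\qquad p_0\,\partial_+\Theta=\bar q+O_2(\eta^2B).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:reflect}}]
Consider a small fixed box around the origin in $(\xi,\xi_+)$. By \eqref{eq:scales}, $\varrho\asymp1+s$ and $v/t_0=1+O(1/m)$ there. Thus, $w/t_0^{m/2-1}$ is bounded above and below and has bounded derivatives. By \eqref{eq:null}, $\widetilde G=G/(LB)$ solves
\[
  16\,\widetilde G_{\xi\xi_+}-\frac{2(r-1)}{\varrho}\big(L\widetilde G_{\xi_+}-Lp_0\widetilde G_\xi\big)=\frac{w}{t_0^{m/2-1}} .
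\]
The coefficients are bounded with their derivatives. The Cauchy data vanish on a curve with slope $1+O(\eta)$ and bounded derivatives. Picard iteration for this noncharacteristic problem \citep[Chapter V]{courant} gives a unique solution on a smaller box, with bounded derivatives of each order. By uniqueness, the local solutions agree. We take $\theta$ small enough that the window lies in this box.

We next show that
\begin{equation}
\label{eq:D}
  \text{the rescaled derivatives of $D/(LB)$ of orders $1$ to $4$ are at most $C\eta^2$.}
\end{equation}
The majorant in \eqref{eq:source} has logarithmic derivative at least $m/(4t)$. Therefore,
\[
  |\widetilde S^{(j)}(t-2y)|\le CMs^{r-2j}e^{-y/(2s^2)} .
\]
Suppose that $s\le1$, so that $\varrho\asymp1$ and $L\asymp s^2$. Differentiation under the integral in the coordinates $(t,\varrho)$ gives $|\partial_t^i\partial_\varrho^jD|\le CMs^{3-2i}$. In these coordinates, $\partial_+=\partial_\varrho/4$ and $\partial_-=\partial_t-\partial_\varrho/4$. Since $Lp_0\le C$ and $Ms^3\le C\eta^2LB$, \eqref{eq:D} follows.

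Suppose that $s\ge1$, so that $\varrho\asymp L\asymp s$ and $p_0\asymp1$. The integrals give $|\partial_T^iD_j|\le CMs^{r+2-j-2i}$ for $j\ge3$, and the same bound times $s$ for $j=1,2$. By the Bessel recurrence, every derivative of $D$ in $(T,\varrho)$ of total order $i\in\{1,\dots,4\}$ is at most $CMs^{2-i}$. Since $Ms^2\le C\eta^2LB$, \eqref{eq:D} follows again.

Put $d=4\{\varrho-R_0(t)\}/(Lp_0)$. At $d=0$, the function $\partial_-G/B$ vanishes, and its derivative in $d$ is $w/(16t_0^{m/2-1})\asymp1$. By \eqref{eq:D} and the implicit function theorem, the equation has a unique solution $d=\Psi(\xi,\bar q/B)$ in a tube of fixed rescaled width. The function $\Psi$ is smooth and bounded in $C^3$, and $\Psi(\cdot,0)$ is $O(\eta^2)$ in $C^2$. Hence, $d=O_2(\eta)$.

Finally, $\partial_-G+p_0(t)\partial_+G$ vanishes on $R_0$. Its $\partial_+$-derivative there is the derivative of $\partial_+G$ along $R_0$, which also vanishes. It therefore equals $Bd^2$ times a function with bounded derivatives. With \eqref{eq:D}, this gives $\partial_-\Theta+p_0\partial_+\Theta=O_2(\eta^2B)$ along $R$.
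\end{proof}

Call a smooth curve $R$ \emph{regular} if $|R-R_0|\le R_0/2$ and $p_0/2\le p\le2p_0$. Let $u$ be a smooth radial solution of $\Box u=0$ on $\{\varrho\le R(t)\}$ that vanishes for small $t$. By \eqref{eq:null}, the functions $\mathsf a=\varrho^{(r-1)/2}\partial_+u$ and $\mathsf q=\varrho^{(r-1)/2}\partial_-u$ satisfy
\begin{equation}
\label{eq:system}
  \partial_-\mathsf a=-\frac{r-1}{8\varrho}\,\mathsf q,\qquad
  \partial_+\mathsf q=\frac{r-1}{8\varrho}\,\mathsf a .
\end{equation}
At the curve, $\mathsf a$ enters the domain and $\mathsf q$ leaves it. Smooth values of $\partial_+u$ on the curve for $t\le t_1$, vanishing for small $t$, determine exactly one such $u$ for $t\le t_1$. This is the classical mixed problem \citep[Chapters V and VI]{courant}. Near the curve, one integrates \eqref{eq:system} along characteristics. Away from it, one solves the Cauchy problem in $\R^r$. Finite propagation speed joins the two over short intervals of $T$.

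\begin{lemma}[Energy estimate]
\label{lem:energy}
Let $R$ be regular, let $u$ be as above, and put $A=\sqrt p\,\mathsf a$ and $Q=\mathsf q$ on the curve. Suppose that $|A(t)|\le|Q(t-\ell)|+f(t)$ for $t\le t_0$, where $\ell>0$ and $f\ge0$. If $\theta$ is small enough, then
\[
  \int_{I_{t_0}}Q^2\,dt\le8\mathcal F,\qquad
  \mathcal F=\int_0^{t_0}\{2|Q(t-\ell)|f+f^2\}\,dt .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:energy}}]
Let $\mathcal E(t)=\int\mathsf a^2\,dt_+$, where the integral runs from the origin to the curve at fixed $t$. By \eqref{eq:system}, $\partial_-\mathsf a^2+\partial_+\mathsf q^2=0$. At the origin, $\mathsf a^2=\mathsf q^2$. Hence, $\mathcal E'=A^2-Q^2$. With $J=\{|Q(t-\ell)|+f\}^2-A^2\ge0$, integration gives
\[
  \mathcal E(t_0)+\int_{t_0-\ell}^{t_0}Q^2\,dt+\int_0^{t_0}J\,dt=\mathcal F .
\]
Let $\|\cdot\|$ be the norm of $L^2(I_{t_0},dt)$. Since $Q(t-\ell)^2\le A^2+J$, we obtain
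\begin{equation}
\label{eq:balance}
  \mathcal E(t_0)\le\mathcal F,\qquad \|Q\|^2\le\|A\|^2+\mathcal F .
\end{equation}

Consider the triangle bounded by the curve over $I_{t_0}$, the line $t=t_0$, and the line of constant $t_+$ through the left end of that arc. Its straight sides have lengths $\theta L$ and at most $C\theta Lp_0$. By \eqref{eq:scales}, $\varrho\ge c(1+s)$ on the triangle. The maximum of $(r-1)/(8\varrho)$ times the geometric mean of the two lengths is then at most $C\theta\le1/4$.

Let $\mathcal A$ be the largest $L^2(dt_+)$ norm of $\mathsf a$ on a section of the triangle with constant $t$. Let $\mathcal Q$ be the largest $L^2(dt)$ norm of $\mathsf q$ on a section with constant $t_+$. Integrating \eqref{eq:system} from the curve and using the Cauchy--Schwarz inequality gives
\[
  \mathcal A\le\|A\|+\mathcal Q/4,\qquad \mathcal Q\le\|Q\|+\mathcal A/4,\qquad
  \|A\|\le\mathcal E(t_0)^{1/2}+\mathcal Q/4 .
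\]
Thus, $\|A\|\le\frac{15}{14}\mathcal E(t_0)^{1/2}+\frac27\|Q\|$, and so $\|A\|^2\le3\mathcal E(t_0)+\frac12\|Q\|^2$. Combine this with \eqref{eq:balance}.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:exact}}]
We look for a curve $R$ and an interior solution $u$ such that $\Theta+u$ vanishes with its gradient on $R$. Following Tonelli's device for differential equations, we insert a lag and later remove it.

\medskip\noindent\emph{Step 1: The lagged problem.}
Fix $\ell>0$, and define $t_\ell$ by $L(t_\ell)=\ell$. Multiply $S$ by a fixed smooth function of $t/t_\ell$ that is zero below $1$ and one above $2$. Then average over dilations of $t$, using a smooth density on the factors in $[1/(1+\ell),1]$. The result $S_\ell$ is smooth, vanishes for $t\le t_\ell$, satisfies \eqref{eq:source}, and tends to $S$ as $\ell\to0$. Define $D$ and $\Theta$ with $\widetilde S=S_\ell$.

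Let $a$ and $q$ denote the values of $\partial_+u$ and $\partial_-u$ on $R$, and put $\bar q(t)=q(t-\ell)$. We require $\Box u=0$ on $\{\varrho\le R(t)\}$ and
\begin{equation}
\label{eq:lagged}
  \partial_-\Theta=-\bar q,\qquad a=-\partial_+\Theta\qquad\text{on }R .
\end{equation}
For $t\le t_\ell$, take $R=R_0$ and $u=0$. Suppose that a smooth solution exists up to $t_1$ and that
\begin{equation}
\label{eq:boot}
  \|q\|_t\le\eta(t)B(t)\qquad\text{for all }t\le t_1 .
\end{equation}
Since $\ell\le L(t)$ for $t\ge t_\ell$, we have $\bar q=O_2(\eta B)$ on every window up to $t_1+\ell$. Lemma \ref{lem:reflect} and \eqref{eq:lagged} determine a regular curve $R$ and the data $a$ up to $t_1+\ell$. The mixed problem then extends $u$ to $t_1+\ell$.

\medskip\noindent\emph{Step 2: The solution exists for all $t$.}
We show that \eqref{eq:boot} implies the same bound with a factor $1/2$. Let $a_j$ and $q_j$ be the values of $\partial_+\partial_T^ju$ and $\partial_-\partial_T^ju$ on $R$. Differentiate along the curve and eliminate the mixed derivative by \eqref{eq:null}. This gives
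\begin{equation}
\label{eq:traces}
  a_{j+1}=\frac{a_j'+\chi(a_j-q_j)}{p},\qquad
  q_{j+1}=q_j'-\chi(a_j-q_j),\qquad \chi=\frac{(r-1)R'}{2R}.
\end{equation}
On each window, Lemma \ref{lem:reflect} and \eqref{eq:scales} give
\[
  p/p_0=1+O_1(\eta),\qquad L\chi=O_1(\eta),\qquad p_0a_0=-\bar q+O_2(\eta^2B).
\]
Applying \eqref{eq:traces} twice yields, for $j=0,1,2$,
\begin{equation}
\label{eq:orders}
\begin{aligned}
  L^jq_j&=L^jq^{(j)}+O_{2-j}(\eta^2B),\\
  L^jp_0a_j&=-p_0^{-j}L^j\bar q^{(j)}+O_{2-j}(\eta^2B).
\end{aligned}
\end{equation}

Let $A_j$ and $Q_j$ be the quantities in Lemma \ref{lem:energy} for the solution $\partial_T^ju$. Define
\[
  f_j=\{|A_j(t)|-|Q_j(t-\ell)|\}_+,\qquad B_j=R_0^{(r-1)/2}L^{-j}B .
\]
Because $p_0\ge1$, we have $\sqrt p\,p_0^{-1-j}\le1+C\eta$. For $t\ge t_\ell$, we also have $R(t)/R(t-\ell)=1+O(\eta)$. Hence, \eqref{eq:orders} gives $f_j=O_0(\eta^2B_j)$ and $Q_j(\cdot-\ell)=O_0(\eta B_j)$ on every window up to $t_1$.

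Cover $(0,t]$ by adjacent windows and apply the Cauchy--Schwarz inequality on each. The logarithmic derivative of $\eta^3B_j^2$ is at least $m/(2t)$, and $\eta t/m=\sqrt{\varepsilon_m}\,L$. Lemma \ref{lem:energy} therefore gives
\[
  \int_{I_t}Q_j^2\le C\int_0^t\eta^3B_j^2\le C\,\frac tm\,\eta^3B_j^2
  =C\sqrt{\varepsilon_m}\,L\,\eta^2B_j^2 .
\]
By the first line of \eqref{eq:orders}, $\|q\|_t\le C\varepsilon_m^{1/4}\eta B$. The constant does not depend on $m$, $\ell$, or $t_1$. For large $m$, the bound is at most $\eta B/2$. Since $\|q\|_t/(\eta B)$ is continuous in $t$, it never reaches one. Thus, Step 1 can be repeated indefinitely. The resulting curve satisfies, uniformly in $\ell$,
\begin{equation}
\label{eq:curve}
  R-R_0=O_2(\eta Lp_0),\qquad |R-R_0|\le C\eta s,\qquad |R'-R_0'|\le C\eta p_0 .
\end{equation}

\medskip\noindent\emph{Step 3: Removing the lag.}
Fix $m$ and $\lambda$. On $R$, \eqref{eq:lagged} gives
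\[
  \partial_+(\Theta+u)=0,\qquad \partial_-(\Theta+u)=q(t)-q(t-\ell),\qquad
  \Theta+u=\int_{t-\ell}^tq .
\]
By \eqref{eq:boot}, these are bounded by $\ell$ times a fixed polynomial in $t$. Consider
\[
  \mathcal W=(1_R-1_{R_0})G+1_R(u-D),
\]
which vanishes for $t\le t_\ell$. As a distribution, $\Box\mathcal W$ equals $w(1_R-1_{R_0})-\delta_0(x)S_\ell(T)$ plus surface terms. There is no surface term on $R_0$, where $G$ vanishes with its gradient. The terms on $R$ are linear in $\Theta+u$ and its gradient.

Pair $\Box\mathcal W$ with $e_\lambda$ and use $\Box e_\lambda=0$. We have $e_\lambda\le e^{-\lambda t}$, whereas $G$, $D$, and $u$ grow at most polynomially in $t$. For $u$, this holds in the energy norm by \eqref{eq:balance}. Green's formula thus has no term at infinity, and
\[
  \iint e_\lambda\,w\,(1_R-1_{R_0})\,dx\,dT=\int_0^\infty e^{-\lambda t}S_\ell(t)\,dt+O(\ell).
\]
By \eqref{eq:curve}, the curves are bounded in $H^2$ on compact subsets of $(0,\infty)$. Along a sequence $\ell\to0$, they converge locally in $C^1$ to a curve $R$ that satisfies \eqref{eq:curve}. Dominated convergence gives \eqref{eq:goal} for every $\lambda>0$.

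\medskip\noindent\emph{Step 4: The critical value function.}
Fix $v>0$, and consider $\varrho-R\{v+(\varrho-1)^2\}$ as a function of $\varrho$. Since $R-1\asymp\sqrt{t/m}$, it is negative for $\varrho\le1$ and positive for large $\varrho$. At any zero, its derivative is
\[
  1-2(R-1)R'\ge1-C/m-C\sqrt{\varepsilon_m}>0 .
\]
Hence, the zero is unique. Write it as $1+\tauh\kappa_m(\tauh)$. The function $\kappa_m$ is positive and continuously differentiable, and $1-1_R=\phi^*$.

The corresponding function for $R_0$ has derivative at least $1-C/\sqrt m$ everywhere. This confirms that $1-1_{R_0}=\psi_0$, so \eqref{eq:goal} proves part (i). With \eqref{eq:curve} and $s\asymp\tauh$ at the zero, it also gives
\[
  |\kappa_m(\tauh)-k_m(\tauh)|\le\frac{C\sqrt{\varepsilon_m}}{1+\tauh}.
\]
The two limits in the proposition follow. By Lemma \ref{lem:k},
\[
  c_m-k_m(\tauh)=k(\infty)-k(\tauh)+\frac{d_\infty-d_0}{1+\tauh^2}\ge\frac{c}{1+\tauh}
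\]
for large $m$. Thus, $\kappa_m<c_m$, which proves part (iii).

Given $\tauh$, the test rejects when $|\muh|$ exceeds a positive number. That probability is strictly increasing in $|\mu|$, and the law of $\tauh$ does not involve $\mu$. This proves part (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:set}}]
We have $b\in B_I$ if and only if $|\mu|\le g$. By continuity, $|\mu|=g$ at a finite endpoint. Apply Proposition \ref{prop:exact}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:power}}]
Average the function $\psi$ of Lemma \ref{lem:power} over orthogonal transformations. The result is a level-$\alpha$ test based on $|\muh|$ with $\tau$ known. The noncentral chi-squared family has a monotone likelihood ratio, so the power of this test is at most $\Pi^*$. The second bound in part (i) is the Neyman--Pearson bound against the null point $g\mu/|\mu|$.

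The test $\phi^*$ rejects when
\[
  \frac{|\muh|-g}{\tau}>\frac{\tauh}{\tau}\,\kappa_m(\tauh/g).
\]
We have $\kappa_m\to k$ uniformly, $k$ is continuous on $[0,\infty]$, and the pivot $\tauh/\tau$ tends to one in probability. The right side is therefore $k(\tau/g)+o_p(1)$ uniformly. The left side has the law of $F_{\tau/|\mu|}(N)+(|\mu|-g)/\tau$. The laws of $F_s(N)$ for $s\in[0,\infty]$ have no atoms and form a weakly compact family, so their distribution functions are uniformly equicontinuous. This proves part (ii). Part (iii) follows from $F_0(N)=N_1$ and $k(0)=z_{1-\alpha}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:limits}}]
By Lemma \ref{lem:power}, the derivatives of $\Pi_j$ of each order are bounded uniformly in $j$ and $h$. Thus, $\Pi_j\to\Pi$ locally with all derivatives. Weak-$*$ compactness gives $\Pi(h)=E\psi(h+N)$ for some $\psi$ with values in $[0,1]$, so $\Pi$ is real analytic. Put $\epsilon_j=g_j/\tau_j$. Exactness gives
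\[
  \Pi_j(\epsilon_j\mu)=\alpha\qquad\text{for all }\mu\in\partial\mathcal M .
\]

All claims are immediate if $\Pi\equiv\alpha$. Otherwise, let $d$ be the degree of the first nonzero term in the Taylor series of $\Pi-\alpha$ at zero. Let $\mathcal P_j$ be the Taylor polynomial of degree $d$ of $\mu\mapsto\Pi_j(\epsilon_j\mu)-\alpha$. The norm of its coefficient vector is at least a positive multiple of $\epsilon_j^d$, and the remainder is $O(\epsilon_j^{d+1})$ on $\mathcal M$. Along a subsequence, $\mathcal P_j/\|\mathcal P_j\|$ converges to a nonzero polynomial $\mathcal P$ that vanishes on $\partial\mathcal M$. This proves part (i). The part of $\mathcal P$ of degree $d$ is a multiple, possibly zero, of the corresponding term of $\Pi-\alpha$.

Suppose that $d\le2$. Choose an interior point $\mu_0$ of $\mathcal M$ with $\mathcal P(\mu_0)\ne0$, and change the sign of $\mathcal P$ so that $\mathcal P(\mu_0)<0$. Every ray from $\mu_0$ meets $\partial\mathcal M$. On every line through $\mu_0$, the polynomial therefore has a root on each side of $\mu_0$. It must be a quadratic with positive leading coefficient, and the two roots are the only boundary points on the line. Hence, $d=2$, the quadratic part of $\mathcal P$ is positive definite, and $\mathcal M=\{\mathcal P\le0\}$. This proves part (ii).

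If $\mathcal M$ is a ball, part (ii) gives $\nabla^2\Pi(0)=aI_r$. Its trace is $E\{\psi(N)(|N|^2-r)\}$. Subject to $E\psi(N)=\alpha$, this is largest for $\psi(N)=\mathbf 1\{|N|^2>q_{r,1-\alpha}\}$. This proves part (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:iff}}]
If (ii) holds, apply Proposition \ref{prop:exact} to $Y-Z\gamma_0$.

Suppose that (i) holds. Restrict attention to $\pi=0$, $\operatorname{Var}(V_i)=1$, and $\rho_b=0$, which leaves $(\mu,\tau)$ free. Integrating over $X$ and the direction of $M_Z(Y-Xb)$ gives a test $\psi(\muh,\tauh)$ with the same power. Let $\psi_\infty$ be a weak-$*$ limit of $\psi(j\muh,j\tauh)$ along a sequence $j\to\infty$. Then
\[
  E_{\mu,\tau}\psi_\infty=\lim_jE_{j\mu,j\tau}\psi\qquad\text{for all }(\mu,\tau).
\]
Proposition \ref{prop:limits}(ii) gives $E_{0,\tau}\psi_\infty=\alpha$ for every $\tau$.

Let $\Pi(\mu)=E_{\mu,1}\psi_\infty$, and let $\Pi_{AR}(\mu)=\Pr_{\mu,1}(|\muh|>c_m\tauh)$. If $\mu\ne0$, then $j\mu\notin\mathcal M$ for large $j$, and the power of the pAR test at $(j\mu,j)$ tends to $\Pi_{AR}(\mu)$. Hence, $\Pi\ge\Pi_{AR}$, with equality at zero. It follows that
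\[
  \nabla^2\Pi(0)\succeq\nabla^2\Pi_{AR}(0)=a_0I_r,\qquad a_0>0 .
\]

When $\mu=0$, the statistic $|\muh|^2+m\tauh^2$ is complete and sufficient for $\tau$. Thus, $\psi_\infty$ has conditional mean $\alpha$ given this statistic. Among all such tests, the Anderson--Rubin test maximizes $E_{0,1}\{\psi_\infty(|\muh|^2-r)\}$, because it rejects for the conditionally largest values of $|\muh|^2$. This expectation is the trace of the Hessian, so $\operatorname{tr}\nabla^2\Pi(0)\le ra_0$. Therefore, $\nabla^2\Pi(0)=a_0I_r$. By Proposition \ref{prop:limits}(ii), $\mathcal M$ is a ball, which is statement (ii).
\end{proof}

\newpage
\end{document}
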